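# A Note on the Worst Case of the Greedy Algorithm for Domination in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

The greedy algorithm for dominating sets is usually analyzed as a case of greedy set covering, which ignores the symmetry of adjacency. We measure what this symmetry saves when ties are broken adversarially. On undirected graphs of maximum degree at most $\Delta\ge3$, the exact worst-case ratio is not the harmonic number $H_{\Delta+1}$ but $H_{\Delta+1}-2/(\Delta^3-\Delta)$. In particular it is $2$ on subcubic graphs.

For graphs with $N$ vertices and domination number $K\ge2$, we show that Parekh's set covering bound is attained for every $N>K^2$. This was previously known for $N\ge K^{K+1}$. We find the worst case exactly for $N\ge K(\sqrt K+5)$, in terms of the survivors in the Josephus problem. For all $N\ge K$ we find it to within $O(1+K^5/N^4)$: the saving follows a sawtooth of height $K^4/N^3$.

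Keywords: Dominating Set Problem, Greedy Algorithm, Approximation Algorithms, Josephus Problem.

AMS Subject Classification: 68 Computer Science, 05 Combinatorics.

Let $G$ be a finite simple undirected graph with $N$ vertices, and say that a vertex $v$ *covers* its closed neighborhood $\Gamma(v)$. The dominating set problem asks for a smallest set of vertices covering all of $G$. Its size is the domination number $\gamma$. The fractional domination number $\gamma_f\le\gamma$ is the least total of vertex weights in $[0,1]$ that give every closed neighborhood weight at least $1$. The heuristic *Greedy* repeatedly picks a vertex covering as many uncovered vertices as possible, until none is left. We allow any resolution of ties. This is the same as preferring the lowest numbered vertex and taking the worst numbering.

The set covering analyses of Johnson [5] and Lovász [7] show that *Greedy* makes at most $H_{\Delta+1}\gamma_f$ picks, where $\Delta$ is the maximum degree and $H_m=\sum_{i\le m}1/i$. Recent treatments of domination [1],[2] rest on this bound. Parekh [9] found the largest size $f(N,K)$ of a greedy cover of $N$ elements when the optimum is $K$: it is the number of applications of $n\mapsto n-\lceil n/K\rceil$ that take $N$ to $0$. Slavík [11] showed that the worst ratio for $N\ge2$ elements lies between $\ln N-\ln\ln N-0.31$ and $\ln N-\ln\ln N+0.78$.

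Let $g(N,K)\le f(N,K)$ be the largest number of picks on an undirected graph with $N$ vertices and $\gamma=K$. Parekh also gave graphs with $g=f$ for $N\ge K^{K+1}$ ($N\ge16$ if $K=2$). We ask whether such a restriction is needed, and how much better *Greedy* must do on a graph than on an arbitrary set system. Symmetry is known to help a greedy algorithm in influence maximization [6],[10], but we know of no earlier answer for domination.

Theorem 1 gives an inequality forced by symmetry, and Theorem 2 is a construction that nearly reverses it. From these we obtain the exact ratio for each degree bound (Theorem 3), the exact value of $g$ for $N\ge K(\sqrt K+5)$ (Theorem 4 and its corollaries), and an estimate of $f-g$ for all $N\ge K\ge2$ (Theorem 5). As in [9], and in the analyses of other greedy heuristics in [3], we bound a run by linear constraints on its steps.

Fix a run of *Greedy*. The *block* $F_u$ of a pick $u$ is the set of vertices it newly covers, and $|F_u|$ is its *gain*. Gains never increase during a run. The *level* of a vertex is the size of the block containing it, and $V_\ell$ is the set of vertices of level at most $\ell$. A pick $u$ is *fresh* if $u\in F_u$ and *stale* otherwise.

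Let $p_\ell$ be the number of picks of gain $\ell$, and let $s_\ell$ be the number of these that are stale. We call $(p_1,p_2,\dots)$ the *profile* of the run. Given $K$, define the *slacks* $\sigma_\ell$ and the numbers $b_\ell$ by

$$\sigma_\ell=\ell K-\sum_{j\le\ell}jp_j\quad(\ell\ge0),\qquad b_\ell=\ell s_{\ell+1}+\sum_{j\ge\ell+2}(j-1)p_j .$$

Since $\ell p_\ell=K+\sigma_{\ell-1}-\sigma_\ell$, the classical charging argument takes the form

$$\sum_{\ell\le m}p_\ell=KH_m-\sum_{\ell<m}\frac{\sigma_\ell}{\ell(\ell+1)}-\frac{\sigma_m}{m}. \tag{1}$$

Part (a) of the next theorem is the set covering constraint of [9]. The other parts use symmetry.

**Theorem 1.** Let $K=\gamma$ or $K=\gamma_f$. Every run of *Greedy* satisfies:

(a) $\sigma_\ell\ge0$ for all $\ell$;

(b) $s_\ell\le b_\ell$ for $\ell\ge1$;

(c) $p_\ell\le\sigma_{\ell-1}+b_\ell$ for $\ell\ge2$.

In particular, if $L\ge3$ and no gain exceeds $L$, then

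$$p_L\le\sigma_{L-1}\qquad\text{and}\qquad p_{L-1}\le\sigma_{L-2}. \tag{2}$$

**Proof:** Once all picks of gain greater than $\ell$ have been made, the uncovered set is $V_\ell$. Hence

$$|\Gamma(v)\cap V_\ell|\le\ell\ \text{ for all } v \text{ and } \ell,\qquad \Gamma(u)\cap V_\ell=F_u\ \text{ for each pick } u \text{ of gain } \ell. \tag{3}$$

Take weights $y_w\in[0,1]$ of total $K$ that give each closed neighborhood weight at least $1$. For any vertex set $W$,

$$|W|\le\sum_w y_w\,|\Gamma(w)\cap W|. \tag{4}$$

Taking $W=V_\ell$ gives (a).

By (3), a fresh pick has level equal to its gain, and a stale pick has level greater than its gain. Consider the vertices that have level at least $\ell+2$, or lie in the block of a stale pick of gain $\ell+1$. Remove from them the picks of gain greater than $\ell$, and call the remaining set $B$. We have removed $s_{\ell+1}+\sum_{j\ge\ell+2}p_j$ vertices, so $|B|=b_\ell$.

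Let $u$ be a stale pick of gain $\ell$. If $u\notin B$, then $u$ lies in the block of a fresh pick $w$ of gain $\ell+1$. Then $\Gamma(u)\cap V_{\ell+1}$ contains the $\ell+2$ vertices of $F_u\cup\{u,w\}$, contradicting (3). So $u\in B$, which proves (b).

For (c), let $X$ be the set of fresh picks of gain $\ell$, and put $W=V_{\ell-1}\cup X\subseteq V_\ell$. We claim that

$$|\Gamma(w)\cap W|\le\ell-1$$

whenever $w\notin B$ or $w$ is a pick of gain $\ell$. If $w$ is a pick of gain $\ell$, then $\Gamma(w)\cap W=F_w\cap X\subseteq\{w\}$, and the claim holds. If $\Gamma(w)$ misses $X$, it follows from (3).

Suppose then that $w\notin B$ is not a pick of gain $\ell$ and is adjacent to some $u\in X$. It is not a pick of larger gain, for then it would have covered $u$. Since $w\in\Gamma(u)$, its level is at least $\ell$. There are two possibilities.

- The level of $w$ is $\ell$. Then $w$ itself belongs to $\Gamma(w)\cap V_\ell$ but not to $W$.
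- The vertex $w$ lies in the block of a fresh pick $z\ne w$ of gain $\ell+1$. Then $w$ and $z$ belong to $\Gamma(w)\cap V_{\ell+1}$ but not to $W$.

In both cases (3) gives the claim.

At most $b_\ell-s_\ell$ vertices $w$ are not covered by the claim, and for these $|\Gamma(w)\cap W|\le\ell$. So (4) yields

$$|V_{\ell-1}|+p_\ell-s_\ell\le(\ell-1)K+b_\ell-s_\ell ,$$

which is (c). Finally, if no gain exceeds $L$, then $b_L=0$. Thus $s_L=0$ by (b), so $b_{L-1}=0$, and (2) follows from (c). ∎

We turn to the construction. As in [9], the vertices are partitioned twice, once into the blocks and once into the optimal sets. The difficulty is to place the picks so that the symmetric edges they create do not disturb the run.

**Theorem 2.** Let $K\ge2$ be an integer. Let $(p_\ell)$ be a finite sequence of nonnegative integers with $p_1=K$ and all slacks nonnegative. Choose $M\ge3$, and declare some of the levels $\ell\ge M$ to be *paired*. Put $\bar s_\ell=p_\ell$ if $\ell\ge M$ is unpaired, and $\bar s_\ell=0$ otherwise. Let

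$$a_\ell=(\ell-1)\bar s_{\ell+1}+\sum_{j\ge\ell+2}(j-2)p_j .$$

Suppose that:

(a) $p_\ell\le\sigma_{\ell-1}$ for every paired level $\ell$;

(b) $p_\ell\le a_\ell$ for every unpaired level $\ell\ge2$;

(c) $K-p_2$ is at least $\sum_{\ell\ge M}p_\ell$, at least $p_\ell$ for $3\le\ell<M$, and, if $M\ge4$, at least $p_{M-1}+p_M$.

Then some graph with $\sum\ell p_\ell$ vertices and domination number $K$ has a run with profile $(p_\ell)$.

**Proof:** We build the graph in five steps.

[i] Take disjoint blocks, $p_\ell$ of them of size $\ell$, and define levels and $V_\ell$ as before. Take an empty array with $K$ columns and rows $1,2,\dots$. Every vertex will be placed in its own cell, in a row whose number is at most its level. Every column will receive a *center*.

[ii] Treat the blocks of size at least $2$ in decreasing order of size. A block $F$ of size $\ell$ receives a pick $u_F$ by one of three rules.

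- (P) Open a new column and put two vertices of $F$ in its rows $\ell$ and $\ell-1$. One is $u_F$ and the other is the center.
- (S) Open a new column and put a vertex of $F$ in its row $\ell$ as the center. Let $u_F$ be an unplaced vertex that has level at least $\ell+2$, or lies in a block of size $\ell+1$ treated by (S). Put $u_F$ in the same column, in the row equal to its level.
- (O) Find a column opened at a higher level whose row $\ell$ is empty. Put a vertex of $F$ in that cell, and let it be $u_F$.

Use (P) on the paired levels. Use (S) on the other levels $\ell\ge M$ and on level $2$. On levels $3,\dots,M-1$, use (O) as long as possible and then (S).

Each rule places at most two vertices, and only (S) places a vertex outside its own block. So when level $\ell$ is reached, at least $a_\ell$ unplaced vertices are eligible for (S). By (b) this is enough.

The levels $\ell\ge M$ open $\sum_{\ell\ge M}p_\ell$ columns. When a level $3\le\ell<M$ is reached, row $\ell$ is empty in all open columns except those opened by (P) at level $\ell+1$. Such columns exist only if $\ell+1=M$. Hence, if level $\ell$ opens any columns, it brings their total to $p_\ell$, or to at most $p_{M-1}+p_M$ when $\ell=M-1$. By (c), at least $p_2$ columns remain for level $2$.

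[iii] Row $1$ is still empty. Fill it with the $K$ vertices of level $1$, each of which is the pick of its own block. In a column that was never opened, this vertex is also the center.

[iv] Place the remaining vertices in increasing order of level, each in an empty cell with the smallest row number. Before this step, the number of empty cells in rows $1,\dots,j$ exceeds the number of unplaced vertices of $V_j$ by $\sigma_j-p_{j+1}$ if level $j+1$ is paired, and by $\sigma_j$ otherwise. These numbers are nonnegative, so no vertex is put in a row exceeding its level.

[v] Join each center to the other vertices of its column, and each pick $u_F$ to the other vertices of $F$.

We check that (3) holds for this graph.

*Centers.* A center lies in a block whose pick is in the same column, and it is itself a pick only when its block is a singleton. So its closed neighborhood is exactly its column, which has at most $\ell$ vertices in $V_\ell$.

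*Other picks.* Let $u=u_F$ not be a center, with $|F|=\ell$. Under (P) we have $\Gamma(u)=F$. Under (O), and when $\ell=1$, the set $\Gamma(u)$ consists of $F$ and a center of level greater than $\ell$. Under (S) we have $\Gamma(u)=F\cup\{u,w\}$, where $w$ is the pick of the block containing $u$. Here $u$ has level at least $\ell+1$ and $w$ has level at least $\ell+2$. In each case (3) holds at $u$.

*Remaining vertices.* Such a vertex has level at least $2$. Its only neighbors are the center of its column and the pick of its block. That pick has level at least $3$, because the blocks of size $2$ were treated by (S). Again (3) holds.

By (3), picking the $u_F$ in decreasing order of $|F|$ is a run of *Greedy* with the given blocks. The $K$ centers dominate the graph. No vertex covers two of the $K$ vertices of level $1$, so $\gamma=K$. ∎

The two theorems together determine the worst-case ratio for every degree bound.

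**Theorem 3.** Let $\rho_2=5/3$, and for $\Delta\ge3$ let

$$\rho_\Delta=H_{\Delta+1}-\frac{2}{\Delta^3-\Delta}=H_{\Delta-2}+\frac3\Delta .$$

On a graph of maximum degree at most $\Delta$, where $\Delta\ge2$, *Greedy* makes at most $\rho_\Delta\gamma_f$ picks. On some such graph it can make exactly $\rho_\Delta\gamma$ picks.

**Proof:** Let $K=\gamma_f$. No gain exceeds $\Delta+1$. Substituting $\ell p_\ell=K+\sigma_{\ell-1}-\sigma_\ell$ in (2), with $L=\Delta+1$, gives

$$(\Delta-1)\sigma_{\Delta-1}+\sigma_\Delta\ge K,\qquad \Delta\sigma_\Delta+\sigma_{\Delta+1}\ge K. \tag{5}$$

By (1), the number of picks is at most $KH_{\Delta+1}-\Lambda$, where

$$\Lambda=\frac{\sigma_{\Delta-1}}{(\Delta-1)\Delta}+\frac{\sigma_\Delta}{\Delta(\Delta+1)}+\frac{\sigma_{\Delta+1}}{\Delta+1}.$$

For $\Delta\ge3$, multiply the two inequalities in (5) by

$$\alpha_1=\frac1{\Delta(\Delta-1)^2}\qquad\text{and}\qquad\alpha_2=\frac{\Delta-3}{\Delta(\Delta+1)(\Delta-1)^2}$$

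and add them. We have $\alpha_1+\Delta\alpha_2=1/(\Delta(\Delta+1))$ and $0\le\alpha_2\le1/(\Delta+1)$. Hence

$$\Lambda\ge(\alpha_1+\alpha_2)K=\frac{2K}{\Delta^3-\Delta}.$$

For $\Delta=2$, the first inequality in (5) gives $\Lambda\ge K/6$, and $H_3-1/6=5/3$.

For $\Delta=2$ equality holds on the path $1,2,\dots,9$. It has $\gamma=3$ and admits the run $3,7,1,5,9$. For $\Delta\ge3$, take $K=\Delta!$ and

$$p_\ell=K/\ell\quad(\ell\le\Delta-2),\qquad p_{\Delta-1}=p_\Delta=p_{\Delta+1}=K/\Delta .$$

The slacks up to level $\Delta+1$ vanish, except that $\sigma_{\Delta-1}=\sigma_\Delta=K/\Delta$. Apply Theorem 2 with $M=\Delta$ and levels $\Delta$ and $\Delta+1$ paired.

Condition (a) holds with equality. Condition (b) holds because $a_\ell\ge(\Delta-1)K/\Delta\ge K/2\ge p_\ell$ for $2\le\ell\le\Delta-1$. Condition (c) holds because $2K/\Delta\le K-p_2$ and $p_\ell\le K/3$ for $\ell\ge3$. The run has $\rho_\Delta K$ picks. Its first gain is $\Delta+1$, so the maximum degree is $\Delta$. ∎

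For example, $\rho_3=2$ is attained on twelve vertices. For $i=1,2,3$ join $c_i$ to $u_i,v_i,w_i$, and add the edges $u_1u_3$, $u_1v_2$, $u_2v_3$, $u_3v_1$. Then $\gamma=3$, and $u_1,u_2,u_3,w_1,w_2,w_3$ is a run.

From now on $K\ge2$ is an integer and $N\ge K$. To compare $g$ with $f$, we first restate Parekh's bound in terms of profiles. Put $J_0=0$, and define $q_\ell$ and $J_\ell$ by division with remainder:

$$K+J_{\ell-1}=\ell q_\ell+J_\ell,\qquad0\le J_\ell<\ell .$$

Thus $J_\ell=(J_{\ell-1}+K)\bmod\ell$. This is the seat of the survivor in the Josephus problem, when $\ell$ people occupy seats $0,\dots,\ell-1$ of a circle and every $K$th is eliminated. The sequence $(q_\ell)$ has $q_1=K$ and slacks $J_\ell$.

Let $Q_\ell=q_1+\dots+q_\ell$. Let $\mu_1\le\mu_2\le\cdots$ list each $\ell$ exactly $q_\ell$ times, and put $n_D=\mu_1+\dots+\mu_D$. The $n_D$ are the greedy numbers of [11], and their recurrence is the Josephus iteration studied in [4],[8].

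**Lemma 1.**

(a) If a profile has nonnegative slacks, its $i$th smallest gain is at least $\mu_i$.

(b) If $\mu_D=\ell\ge2$, then $(\ell-1)K<n_D\le\ell K$.

(c) $f(N,K)=\max\{D:n_D\le N\}$. Equivalently, with $L=\lfloor N/K\rfloor+1$,

$$f(N,K)=Q_{L-1}+\lfloor\tau\rfloor\le Q_L,\qquad\text{where }\ \tau=\frac{N-(L-1)K+J_{L-1}}{L}.$$

(d) For $\ell\ge2$ we have $\lfloor K/\ell\rfloor\le q_\ell\le1+(K-2)/\ell\le K/2$. For $\ell\ge4$ we have $q_\ell+q_{\ell+1}\le K-q_2$.

**Proof:** By the definition of $q_\ell$, the term $\mu_i$ is the least $\ell\ge1$ with $n_{i-1}+\ell\le\ell K$. This gives (b). If $m_1\le m_2\le\cdots$ are the gains of a profile with nonnegative slacks, then $m_1+\dots+m_i\le m_iK$, and (a) follows by induction.

It also follows that $n_1=1$ and $n_i=\lceil Kn_{i-1}/(K-1)\rceil$ for $i\ge2$. So $n_i$ is the least $n\ge1$ with $n-\lceil n/K\rceil\ge n_{i-1}$, and Parekh's formula gives the first part of (c). The second part holds because the terms $\mu_i<L$ sum to $N-L\tau$, and $0\le L\tau<K+J_{L-1}$.

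For (d), use $0\le J_{\ell-1}\le\ell-2$. This gives the bounds on $q_\ell$. It also gives $\ell(q_\ell+q_{\ell+1})\le2K+\ell-2$. For $\ell\ge4$ the integer $q_\ell+q_{\ell+1}$ is therefore at most $\lfloor(K+1)/2\rfloor=K-q_2$. ∎

**Lemma 2.** $g(N+1,K)\ge g(N,K)$.

**Proof:** Take a graph and a run attaining $g(N,K)$. Let $u$ be the first pick, and let $c$ be a vertex of a minimum dominating set that covers $u$. Add a vertex $z$ adjacent to $u$ and $c$, which may coincide.

Then $\Gamma(z)\subseteq\Gamma(u)$, and the first gain of $u$ rises by one while that of no other old vertex rises by more. So the same run is still valid. The old dominating set covers $z$, and in any new dominating set $z$ can be replaced by $u$. Hence $\gamma$ is unchanged. ∎

For $D\ge K$, let $\nu_D\ge n_D$ be the least $N$ with $g(N,K)\ge D$. By Lemma 2, $g(N,K)=\max\{D:\nu_D\le N\}$. The next theorem gives the number $\nu_D-n_D$ of extra vertices that symmetry requires.

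**Theorem 4.** Let $L=\mu_D$, $t=D-Q_{L-1}$ and $q=q_{L-1}$. Suppose that $L\ge\max\{6,\sqrt K+2\}$.

(a) If $t\le J_{L-1}$ and $q\le J_{L-2}$, then $\nu_D=n_D$.

(b) Otherwise, if $t\le J_{L-1}+1$, or if both $q\le J_{L-2}+1$ and $n_D<LK$, then $\nu_D=n_D+1$.

(c) In all other cases, $\nu_D=n_D+2$.

The conditions in (a) are necessary for $\nu_D=n_D$ whenever $L\ge3$.

**Proof:** We begin with the lower bounds. By Lemma 1(a), a run with at least $D$ picks on $n_D$ vertices has profile $(q_1,\dots,q_{L-1},t)$. For $L\ge3$, (2) then gives the conditions in (a).

On $n_D+1$ vertices, such a run has the same profile with one gain raised from some $\ell$ to $\ell+1$.

- If $\ell=L$, then (2), applied with $L+1$ in place of $L$, gives $t-1\le J_{L-1}$.
- If $\ell=L-1$, then (2) gives $q-1\le J_{L-2}$, and $\sigma_L\ge0$ gives $n_D<LK$.
- If $\ell\le L-2$, then (2) gives $t\le J_{L-1}-1$.

So one of the conditions in (b) holds.

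For the upper bounds, apply Theorem 2 with $M=L-1$ and $p_\ell=q_\ell$ for $\ell\le L-2$. The remaining levels are given by the table.

| | $(p_{L-1},p_L,p_{L+1},p_{L+2})$ | paired levels | vertices | used when |
|---|---|---|---|---|
| I | $(q,\,t,\,0,\,0)$ | $L-1,\ L$ | $n_D$ | $t\le J_{L-1}$, $q\le J_{L-2}$ |
| II | $(q,\,t-1,\,1,\,0)$ | $L,\ L+1$ | $n_D+1$ | $t\le J_{L-1}+1$ |
| III | $(q-1,\,t+1,\,0,\,0)$ | $L-1,\ L$ | $n_D+1$ | $1\le q\le J_{L-2}+1$, $n_D<LK$ |
| IV | $(q,\,t-1,\,0,\,1)$ | $L+2$ | $n_D+2$ | always |

If $q=0$, then $J_{L-1}\ge K\ge t$ and row I applies. So the restriction $q\ge1$ in row III loses nothing. Since $K\le(L-2)^2$, Lemma 1(d) gives $q_\ell\le L-2$ for all $\ell\ge L-2$. In particular $t\le L-2$.

The slacks below level $L$ equal $J_\ell$, except that $\sigma_{L-1}=J_{L-1}+L-1$ in row III. The slack $\sigma_L$ is $LK-n_D$ in row I, one less in row III, and at least $L$ in rows II and IV. In row IV we have $\sigma_{L+1}\ge\sigma_L$. All slacks above level $L$ are at least $K-2$. Hence every slack is nonnegative, and condition (a) of Theorem 2 holds.

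Consider condition (b). For each nonempty unpaired level $\ell\ge L-2$ there is a block of size at least $\ell+2$, so $a_\ell\ge L-2\ge p_\ell$. For $2\le\ell\le L-3$, Lemma 1(b) gives

$$a_\ell\ge\tfrac12\sum_{j\ge\ell+2}jp_j\ge\tfrac12\bigl(n_D-(L-2)K\bigr)>\tfrac K2\ge q_\ell .$$

Condition (c) follows from Lemma 1(d), since $L-2\ge4$. ∎

**Corollary 4.1.** If $N>K^2$, then $g(N,K)=f(N,K)$. For every $K\ge4$, equality fails for some $N>K\lfloor\sqrt K\rfloor$.

**Proof:** Let $N>K^2$, $D=f(N,K)$ and $L=\mu_D$. We must show that $\nu_D\le N$. Since $q_K=1$ and the terms $\mu_i\le K$ sum to at most $K^2$, we have $L\ge K$.

Suppose first that $L\ge6$, so that Theorem 4 applies. If $L=K$, then $t=1$ and $\nu_D\le n_D+1\le K^2+1$. Now let $L>K$. For $\ell>K$ we have $q_\ell\le1$, and $q_\ell=1$ forces $J_{\ell-1}\ge\ell-K\ge1$. Hence $q_\ell\le J_{\ell-1}$. This gives both conditions of Theorem 4(a), except for the second when $L=K+1$. In that case $q=1$ and $J_{K-1}=J_K\ge t\ge1$, so the second holds too.

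Seven cases have $K\le L\le5$ and $q_L>0$. In each, the following table gives a graph with $D$ picks on at most $\max\{n_D,K^2+1\}$ vertices. Where a profile is listed, apply Theorem 2 with the nonempty levels $\ell\ge M$ paired.

| $K$ | $D$ | $n_D$ | graph or profile | vertices |
|---|---|---|---|---|
| 2 | 3 | 4 | a path | 5 |
| 2 | 4 | 8 | $(2,1,0,1)$, $M=4$ | 8 |
| 3 | 5 | 8 | a path | 9 |
| 3 | 6 | 12 | $(3,1,1,1)$, $M=3$ | 12 |
| 4 | 8 | 15 | $(4,2,1,0,1)$, $M=5$ | 16 |
| 4 | 9 | 20 | $(4,2,1,1,1)$, $M=4$ | 20 |
| 5 | 11 | 24 | $(5,2,2,1,0,1)$, $M=6$ | 25 |

For the second statement, let $\ell=\lfloor\sqrt K\rfloor\ge2$ and $D=Q_\ell+1$. Since $q_{\ell+1}\ge1$, we have $\mu_D=\ell+1$. But $q_\ell\ge\ell>J_{\ell-1}$, so $\nu_D>n_D$. Thus equality fails at $N=n_D>\ell K$. ∎

The condition $N>K^2$ cannot be weakened to $N\ge K^2$ for all $K$, since $g(4,2)=2$ and $f(4,2)=3$.

**Corollary 4.2.** Let $K(\sqrt K+5)\le N\le K^2$ and $D=f(N,K)$. Then Theorem 4 applies to $D$, and $g(N,K)$ equals $D$ if $N\ge\nu_D$ and $D-1$ otherwise.

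**Proof:** Put $m=\lfloor\sqrt K\rfloor+4$. The hypotheses give $m\ge6$ and $m+1\le N/K\le K$. So $q_m,q_{m+1}\ge1$ and $D\ge Q_{m+1}$, whence $\mu_{D-1}\ge m$. Theorem 4 therefore applies to both $D$ and $D-1$, and $\nu_{D-1}\le n_{D-1}+2\le n_D\le N$. ∎

**Corollary 4.3.** For all sufficiently large $N$, the worst ratio of *Greedy* on undirected graphs with $N$ vertices equals its worst ratio on set systems with $N$ elements.

**Proof:** If $K\ge\sqrt N$, then (1) and Lemma 1(c) give $f(N,K)/K\le1+\ln(\sqrt N+1)$. For large $N$ this is less than Slavík's lower bound. So the worst ratio for set systems occurs with $K^2<N$, where Corollary 4.1 applies. ∎

For smaller $N$ the graph and set covering problems move apart. Our last theorem says by how much.

**Theorem 5.** Let $N\ge K\ge2$, $x=N/K$ and $\theta=x-\lfloor x\rfloor$. Then

$$f(N,K)-g(N,K)=\frac{K}{x^3}\max\{\theta,\,1-\theta x\}+O\!\left(1+\frac K{x^4}\right), \tag{6}$$

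with an absolute implied constant. If $x\ge2$, then also

$$f(N,K)-g(N,K)>\frac{K}{(x+1)^4}-2. \tag{7}$$

**Proof:** Let $L=\lfloor x\rfloor+1$ and $q=q_{L-1}$, and let $\tau$ be as in Lemma 1(c). Put

$$\varepsilon=1+\frac K{L^3},\qquad\Phi=\frac K{L^2}\max\{\theta,\,1-\theta L\}.$$

We have $\tau=\theta K/L+O(1)$ and $q=K/L+O(1+K/L^2)$. The maximum in $\Phi$ differs from the one in (6) by at most $1/x$. So (6) is equivalent to $f-g=\Phi/L+O(1+\varepsilon/L)$.

Consider a profile with nonnegative slacks, $D$ picks and $N'$ vertices. Define

$$\delta_\ell=Q_\ell-\sum_{j\le\ell}p_j,\qquad T_\ell=\sum_{j>\ell}p_j,\qquad e=\sum_{\ell<L}\delta_\ell+\sum_{\ell\ge L}T_\ell .$$

By Lemma 1(a), every $\delta_\ell$ is nonnegative. Substitute $T_\ell=D-Q_\ell+\delta_\ell$ for $\ell<L$ in $N'=\sum_{\ell\ge0}T_\ell$. Since $\sum_{\ell<L}Q_\ell=LQ_{L-1}-(L-1)K+J_{L-1}$, we obtain

$$D=Q_{L-1}+\tau-\frac{e+N-N'}{L}. \tag{8}$$

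*Lower bounds on $f-g$.* Let $L\ge3$, and take a run on a graph with $N$ vertices and $\gamma=K$. By (8) and Lemma 1(c), $f-D>e/L-1$. Moreover,

$$\sigma_\ell=J_\ell+\ell\delta_\ell-\sum_{i<\ell}\delta_i\le\ell+\ell\delta_\ell,$$

$$p_{L-1}=q+\delta_{L-2}-\delta_{L-1},\qquad p_L=\tau-\frac eL+\delta_{L-1}-T_L .$$

Let $\beta=\sum_{j>L}(j-1)p_j=LT_L+\sum_{\ell>L}T_\ell$. Then $b_L\le\beta$ and $b_{L-1}=(L-1)s_L+\beta$. Theorem 1(c) at level $L$ gives

$$\tau\le L+(L+2)e. \tag{9}$$

At level $L-1$ it gives

$$q\le L+(L-3)\delta_{L-2}+\delta_{L-1}+(L-1)s_L+\beta .$$

Here we may use either $s_L\le p_L\le\tau+\delta_{L-1}-T_L$ or, by Theorem 1(b), $s_L\le\beta$. The results are

$$q\le L+(L-1)\tau+Le,\qquad q\le L+L^2e. \tag{10}$$

Inequality (9) and the first inequality in (10) give $e\ge\Phi-O(\varepsilon)$. This is the lower bound in (6). The second inequality in (10), with $q>K/L-1$, gives $e/L>K/L^4-1$. This proves (7).

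*Upper bound on $f-g$.* Fix a large absolute constant $L_0$. If $L<L_0$, all terms in (6) are $O(K)$, and (6) is trivial. If $x\ge\sqrt K+5$, then (6) follows from Corollaries 4.1 and 4.2. So assume $L_0\le L<\sqrt K+6$. Then $K/L^2\ge1/2$, and each of $q$, $q_{L-2}$, $q_{L-3}$ equals $(1+O(1/L))K/L$.

Define

$$k_0=\Bigl\lceil\frac q{L-2}\Bigr\rceil,\qquad k_1=\Bigl\lceil\frac{\max\{\tau,k_0\}}{L-1}\Bigr\rceil,\qquad k_3=\Bigl\lceil\frac{k_1}{L+1}\Bigr\rceil,\qquad z=\frac{(L+1)k_1+(L+3)k_3}{L}.$$

Then $k_0=K/L^2+O(\varepsilon)$, $k_1=\theta K/L^2+O(\varepsilon)$, $k_3=O(\varepsilon)$ and $z=O(k_1)$. Take $p_\ell=q_\ell$ for $\ell\le L-2$, and

$$p_{L-1}=q-h,\qquad p_{L+1}=k_1,\qquad p_{L+2}=0,\qquad p_{L+3}=k_3,$$

with no larger gains. The values of $h$ and $p_L$ depend on two cases.

- If $\tau-z\ge k_0$, let $h=0$ and $p_L=\lfloor\tau-z\rfloor$.
- Otherwise let $p_L=k_0$ and $h=\lceil L(k_0+z-\tau)/(L-1)\rceil$.

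In both cases $N-N'=L(\tau-z-p_L)+(L-1)h$ lies in $[0,L)$, and $e=h+k_1+3k_3$.

In the first case $e\le\Phi+O(\varepsilon)$ at once. In the second case $\tau<k_0+O(\tau/L+\varepsilon)$, so $\tau=O(K/L^2)$ and $k_1,z=O(\varepsilon)$. Hence

$$h=k_0-\tau+O(\varepsilon)=\frac K{L^2}(1-\theta L)+O(\varepsilon),$$

and again $e\le\Phi+O(\varepsilon)$. In both cases $h=O(K/L^2)$, so $h\le q/2$ if $L_0$ is large.

Apply Theorem 2 with $M=L-1$ and only level $L+3$ paired. The slacks below level $L$ are nonnegative because $p_\ell\le q_\ell$ there, and the others because $N'<LK$. Condition (a) holds since $\sigma_{L+2}\ge2K\ge k_3$. For condition (b), we have

$$a_{L+1}\ge(L+1)k_3\ge k_1,\qquad a_L\ge(L-1)k_1\ge p_L,\qquad a_{L-1}\ge(L-2)k_0\ge q .$$

For $\ell=L-2$ and $\ell=L-3$ we have $a_\ell\ge(L-3)q/2\ge q_\ell$. For $2\le\ell\le L-4$ we have $a_\ell\ge\frac12(N'-(L-3)K)\ge K/2\ge q_\ell$. Condition (c) holds by Lemma 1(d) and because $\sum_{\ell\ge L-2}p_\ell=O(K/L)\le K/2$.

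The profile is therefore realized on $N'\le N$ vertices. By Lemma 2 and (8),

$$f-g\le\frac eL+1\le\frac\Phi L+O\!\left(1+\frac\varepsilon L\right).$$

This completes the proof of (6). ∎

Thus $f-g$ is bounded for $N\ge K^{4/3}$. The exponent is best possible: $f-g$ tends to infinity along any sequence with $K\to\infty$ in which $N\ge2K$ is a multiple of $K$ and $N=o(K^{4/3})$.

Two questions are not settled here. We have not found the exact value of $g(N,K)$ when $N<K(\sqrt K+5)$ and $N\le K^2$. Also, for $K\ge4$ we know only that the largest $N$ with $g<f$ lies between $K\lfloor\sqrt K\rfloor$ and $K^2$. By Theorem 4, its order of magnitude is governed by the last $\ell$ for which the Josephus survivor satisfies $J_{\ell-1}<q_\ell$.

**References**

[1] G. G. Chappell, J. Gimbel and C. Hartman, Approximations of the domination number of a graph, arXiv:1701.05961 (2017).

[2] L. Dijkstra, V. Zverovich and A. Gagarin, Approximation algorithms and ratios for multiple domination in graphs, arXiv:2604.22720 (2026).

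[3] W. Duckworth and N. Wormald, Linear programming and the worst-case analysis of greedy algorithms on cubic graphs, *Electron. J. Combin.* 17 (2010), R177.

[4] R. L. Graham, D. E. Knuth and O. Patashnik, *Concrete Mathematics*, Addison-Wesley, 1989.

[5] D. S. Johnson, Approximation algorithms for combinatorial problems, *J. Comput. System Sci.* 9 (1974), 256–278.

[6] S. Khanna and B. Lucier, Influence maximization in undirected networks, *Proc. 25th ACM-SIAM Symposium on Discrete Algorithms*, 2014.

[7] L. Lovász, On the ratio of optimal integral and fractional covers, *Discrete Math.* 13 (1975), 383–390.

[8] A. M. Odlyzko and H. S. Wilf, Functional iteration and the Josephus problem, *Glasgow Math. J.* 33 (1991), 235–240.

[9] A. K. Parekh, A note on the greedy approximation algorithm for the unweighted set covering problem, Laboratory for Information and Decision Systems, M.I.T.

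[10] G. Schoenebeck, B. Tao and F.-Y. Yu, Limitations of greed: influence maximization in undirected networks re-visited, arXiv:2002.11679 (2020).

[11] P. Slavík, A tight analysis of the greedy algorithm for set cover, *J. Algorithms* 25 (1997), 237–254.
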